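# Transfer Conformal Prediction without Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data can shorten conformal prediction sets when the target sample is small, but a poorly matched source can lengthen them or spoil their coverage. We ask whether this risk can be removed altogether, and at what cost. We construct a full conformal method that takes a list of regression models suggested by the sources and has finite-sample coverage for every exchangeable target. Its length is studied in the Gaussian linear model with $d\ge3$ covariates, $d/n$ bounded away from one, and $n$ above a fixed threshold. There, its expected length is strictly smaller than that of the minimax target-only method, for every target parameter and every realization of the sources. The covariance and the noise level may be unknown. The protection costs nothing in rate: the same method attains the minimax excess length without knowing which sources are informative or how large the drift is. In contrast, with a known noise level, every nontrivial valid method that discards distant sources suffers negative transfer. The proofs rest on an exact formula for the expected length of a full conformal set in terms of the angle between the fitted residuals and the noise.

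**Keywords:** Conditional Kullback-Leibler divergence; Full conformal prediction; Minimaxity; Negative transfer; Posterior drift.

## 1. Introduction

Given $n$ observations $(X_i,Y_i)$ and a new covariate $X_{n+1}$, conformal prediction returns a set that contains $Y_{n+1}$ with probability at least $1-\alpha$, assuming only exchangeability (Vovk et al., 2005; Lei et al., 2018). The set is short only if the regression is well estimated. When $n$ is small, it is natural to borrow from related source datasets, whose conditional law of $Y$ given $X$ may have drifted from that of the target.

Zhang et al. (2026) proposed transfer conformal prediction for this setting. They retain the sources whose estimated conditional Kullback-Leibler (cKL) divergence from the target is below a threshold, and use them for fitting and calibration. Their coverage bound has a gap that depends on the drift. Their protection against *negative transfer*, meaning a result worse than using no source, requires informative and uninformative sources to be separated. A basic question remains. Can one keep finite-sample coverage, gain as much as possible from good sources, and lose nothing from bad ones?

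Existing methods meet part of this demand. Fisch et al. (2021) assume exchangeable tasks. Bashari et al. (2026) never enlarge the target-only set, but allow a larger worst-case error rate. Min et al. (2026) keep marginal coverage and use auxiliary data for localization. Hoff (2023) keeps exact coverage and minimizes length on average over a prior, accepting longer sets where the prior is wrong. Koning and van Meer (2025) and Tibshirani et al. (2026) identify the shortest valid set at one given distribution. To our knowledge, no earlier method improves on the minimax target-only regression set at every drift while adapting optimally to the sources.

For point estimation, uniform improvement is the Stein effect (James and Stein, 1961; Stein, 1981). Baranchik (1973) obtained it for regression with Gaussian covariates. Green and Strawderman (1991), Chen et al. (2015) and Wang and Lin (2026) used shrinkage to borrow from biased sources. Our point estimator is a variant of the multiple shrinkage estimator of George (1986), with exponential weights as in Leung and Barron (2006). We claim no novelty for these ingredients.

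Domination in squared error does not imply domination in conformal length. A full conformal set uses the same observations for fitting and for ranking, and its length is a nonsmooth function of them. Moreover, the gain from a distant source is arbitrarily small at a fixed $n$. An asymptotic expansion of the length, such as that of Burnaev and Vovk (2014), cannot determine its sign. We need an error bound proportional to the gain itself.

Our contributions are as follows.

- We identify the minimax target-only method among all valid methods. With a known noise level, no valid rule that discards distant sources improves on it uniformly (Theorems 2 and 3).
- We construct a transfer method with distribution-free coverage whose expected length is strictly below this benchmark at every drift. The dimension may be proportional to $n$, and the number of candidate models may be exponential in the dimension (Theorem 4).
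- We prove an oracle inequality in cKL divergence for the same method, with a matching lower bound. No separation between sources is needed (Theorems 4 and 7, Corollary 8).
- We give the exact limiting length of the method as a function of the cKL divergence of one source (Corollary 6).

Section 2 introduces the benchmark, Section 3 the method, and Section 4 the results. Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Full conformal prediction

Let $m=n+1$ and $\alpha=k/m$ for an integer $1\le k\le n$. Other levels can be rounded down to this form. A possibly randomized method is *valid* if its coverage is at least $1-\alpha$ under every exchangeable law of the $m$ target observations.

For a trial value $y$, append $(X_m,y)$ to the data. Compute scores $S_1,\dots,S_m$ by a rule that commutes with permutations of the observations. The set

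$$\{y:\ S_m\le\text{the }(m-k)\text{th smallest of }S_1,\dots,S_m\}\tag{1}$$

is valid. Its coverage is exactly $1-\alpha$ when the scores are almost surely distinct (Vovk et al., 2005).

### 2.2 The target-only benchmark

Let $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^m$ hold the augmented sample, with $n\ge d+2$. Write $|\cdot|$ for the Euclidean norm, and put

$$W=X^\top X,\quad \widehat\beta=W^{-1}X^\top Y,\quad r=Y-X\widehat\beta,\quad T=|r|^2,\quad \nu=m-d,$$

$$h_i=X_i^\top W^{-1}X_i,\qquad \ell_i=1-h_i-r_i^2/T .$$

We treat two settings together. The noise level $\sigma$ is known in Setting K and unknown in Setting U. For a unit vector $\kappa\in\mathbb R^m$, define

$$S_i(\kappa)=-\log(\ell_i+\kappa_i^2)+\begin{cases}\dfrac{T\kappa_i^2}{\sigma^2(\ell_i+\kappa_i^2)}&\text{in Setting K},\\[2mm] \nu\log(1+\kappa_i^2/\ell_i)&\text{in Setting U}.\end{cases}\tag{2}$$

If any quantity is undefined, all scores are set to zero.

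The benchmark $\widehat C_0$ is (1) with $\kappa=r/\sqrt T$. In this case $\ell_i+\kappa_i^2=1-h_i$, so the score combines the studentized least-squares residual with a leverage correction. It is an invariant-prior version of the score of Hoff (2023).

## 3. Methodology

### 3.1 Problem set-up and transferability

There are $K$ source datasets, independent of the target sample and otherwise arbitrary. We condition on them throughout. They are used to form *candidate models*: affine subspaces $\mathcal M_1,\dots,\mathcal M_J$ of $\mathbb R^d$, with weights $\pi_j>0$ satisfying $\sum_j\pi_j\le1$. The complexity of a candidate is

$$c_j=\dim\mathcal M_j+\log(1/\pi_j).$$

A candidate may be the estimate from one source, the pooled estimate from a subset of sources, or such an estimate plus a correction in a few coordinates.

Coverage will need no model. Length is evaluated in the linear model with coefficient $\beta$, covariate covariance $\Sigma$ and noise level $\sigma$. Let $L(C)$ be the expected Lebesgue measure of a prediction set $C$, divided by $\sigma$. The oracle interval has $L=2z$, where $z=\Phi^{-1}(1-\alpha/2)$. Writing $\|b\|_\Sigma^2=b^\top\Sigma b$, we measure transferability by the cKL divergence

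$$\mathrm{cKL}_j=\min_{b\in\mathcal M_j}\frac{\|\beta-b\|_\Sigma^2}{2\sigma^2}.$$

A method $C$ suffers *negative transfer* at a parameter if $L(C)>L(\widehat C_0)$ there.

### 3.2 Transfer without source detection

The following steps are applied to the augmented sample, for each trial value $y$.

#### 3.2.1 Transferring step

Let $\widehat\beta_j$ be the least-squares fit over $\mathcal M_j$. Put $\hat s^2=\sigma^2$ in Setting K and $\hat s^2=T/\nu$ in Setting U, and let

$$D_j=|X(\widehat\beta-\widehat\beta_j)|^2/\hat s^2 .$$

Thus $D_j/(2m)$ is an empirical cKL divergence.

#### 3.2.2 Shrinkage step

Let $p=d-2$, $\psi(D)=\min(1,p/D)$ and $\Psi(D)=\int_0^D\psi$. Define

$$w_j=\frac{\exp\{-\Psi(D_j)/4-5c_j\}}{\sum_l\exp\{-\Psi(D_l)/4-5c_l\}},\qquad \widetilde\beta=\widehat\beta-\sum_jw_j\psi(D_j)(\widehat\beta-\widehat\beta_j).\tag{3}$$

The influence of a distant candidate decays polynomially and never vanishes.

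#### 3.2.3 Conformal step

The transfer set $\widehat C$ is (1) with the scores (2) evaluated at

$$\kappa=(Y-X\widetilde\beta)/|Y-X\widetilde\beta| .$$

**Remark 1** *The quantities $\ell_i$ and $T$ are not recomputed from $\widetilde\beta$. The number $1-\ell_i$ is the leverage of row $i$ in the matrix $[X,Y]$. Passing from $\widehat C_0$ to $\widehat C$ therefore only rotates $\kappa$ inside the column space of $[X,Y]$. This is what makes an exact length formula possible.*

## 4. Theoretical properties

Fix $\delta\in(0,1/2)$. The constant $\eta>0$ below is supplied by Theorem 4.

**Assumption 1** *The target observations are i.i.d., with $X_i\sim\mathcal N(0,\Sigma)$, $\Sigma$ positive definite, and $Y_i=X_i^\top\beta+\sigma\varepsilon_i$. The noise $\varepsilon_i\sim\mathcal N(0,1)$ is independent of $X_i$.*

**Assumption 2** *$\delta\le\alpha\le1-\delta$ and $3\le d\le(1-\delta)m$.*

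**Assumption 3** *For every $j$, $\dim\mathcal M_j\le(d-2)/4$ and $c_j\le\min(d/\delta,\eta n)$.*

Assumption 3 restricts only the complexity of the list, which the user chooses. Nothing is assumed about where the candidates lie.

### 4.1 The benchmark and the limits of source detection

**Theorem 2 (Minimax benchmark).** *Under Assumption 1, $L_0:=L(\widehat C_0)$ does not depend on $(\beta,\sigma,\Sigma)$. For each $\Sigma$, every valid method $C$ has $\sup L(C)\ge L_0$. The supremum is over $\beta$ in Setting K and over $(\beta,\sigma)$ in Setting U.*

Avoiding negative transfer is thus the same as being exactly minimax. The next result shows that thresholding cannot achieve this.

**Theorem 3 (Detection causes negative transfer).** *Consider Setting K under Assumption 1, with $L_0<\infty$. Let $C$ be valid. Suppose that $C$ makes the same decision as $\widehat C_0$ whenever the least-squares estimate lies outside a bounded set $\mathcal B$, which may depend on the sources. The estimate may use either the $n$ observations or the augmented sample. Then either $C=\widehat C_0$ almost everywhere, or*

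$$\int_{\mathbb R^d}\{L(C)-L_0\}\,d\beta>0 .$$

Whatever the threshold, and however the retained sources are used, the total harm exceeds the total benefit.

### 4.2 No negative transfer and an oracle inequality

**Theorem 4 (Main result).** *The set $\widehat C$ is valid for any sources. Moreover, there are positive constants $\eta,c,C,n_0$, depending only on $\delta$, with the following property. In either setting, if Assumptions 1–3 hold and $n\ge n_0$, then $L_0\le 2z+Cd/n$, and for every $(\beta,\sigma,\Sigma)$,*

$$L(\widehat C)\le L_0-c\,\frac{(d/n)^2}{d/n+\min_j\mathrm{cKL}_j}<L_0,\tag{4}$$

$$L(\widehat C)-2z\le C\min\Big\{\frac dn,\ \min_j\Big(\mathrm{cKL}_j+\frac{1+c_j}{n}\Big)\Big\}.\tag{5}$$

Inequality (4) has no remainder term, and $n_0$ depends on neither the target nor the sources. Inequality (5) replaces the cost $d/n$ of estimating the target regression by the divergence and complexity of the best candidate.

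**Remark 5** *Zhang et al. (2026) bound the excess width by the estimation error and allow a coverage gap. Here there is no gap, and the expected excess length is of the order of the squared estimation error. Their setting is broader in allowing $d>n$ and other regression models. When $d>n$, the target sample does not identify $X_{n+1}^\top\beta$, so there is no finite minimax benchmark over all $\beta$.*

When $d$ is proportional to $n$, the improvement is of first order and can be computed.

**Corollary 6 (Length as a function of drift).** *Under Assumptions 1 and 2, let the only candidate be a point, with $\pi_1=1$ and $\mathrm{cKL}_1=\tau^2/2$. If $n\to\infty$ and $d/n\to\gamma\in(0,1)$, then*

$$\frac{L_0}{2z}\to(1-\gamma)^{-1/2},\qquad \frac{L(\widehat C)}{2z}\to\Big(1-\frac{\gamma\tau^2}{\gamma+\tau^2}\Big)^{-1/2}.$$

For $\gamma=0.8$ and $\mathrm{cKL}_1=0.1$, the limiting length falls from $2.24$ to $1.09$ times the oracle length.

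### 4.3 Optimality and unknown informative sets

**Theorem 7 (Lower bound).** *Let Assumptions 1 and 2 hold, with $\Sigma$ and $\sigma$ known. For all $J\ge2$, $0\le s\le d$ and $t\ge0$, there are $J$ candidates of dimension $s$ such that every valid method $C$ satisfies*

$$\sup_{\beta:\ \min_j\mathrm{cKL}_j\le t}L(C)-2z\ \ge\ c\min\Big\{\frac dn,\ t+\frac{s+\log J}{n}\Big\},$$

*where $c>0$ depends only on $\delta$.*

This matches (5) with $\pi_j=1/J$. The lower bound applies to methods that know $t$ and are allowed arbitrary negative transfer. Hence neither adaptation nor the guarantee (4) changes the rate.

Finally, consider $\ell_1$ drift with an unknown informative set, as in Li et al. (2022) and Zhang et al. (2026). For each nonempty $\mathcal A\subseteq\{1,\dots,K\}$, let $\omega_{\mathcal A}$ be any estimate computed from the sources in $\mathcal A$. For $\mathcal S\subseteq\{1,\dots,d\}$, take the candidate $\omega_{\mathcal A}+\{b:\operatorname{supp}b\subseteq\mathcal S\}$ with weight $2^{-K-1}(2d)^{-|\mathcal S|}$. Omit the candidates that violate Assumption 3, and use $\widehat C_0$ if none remains.

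**Corollary 8 (Unknown informative set).** *Let Assumptions 1 and 2 hold, with $n\ge n_0$ and $\max_l\Sigma_{ll}\le1$. This method is valid and has $L(\widehat C)\le L_0$. For every $\mathcal A$, and all $b$ and $h$ with $\|\beta-b\|_1\le\sigma h$,*

$$L(\widehat C)-2z\le C\Big\{\frac{\|\omega_{\mathcal A}-b\|_\Sigma^2}{\sigma^2}+\min\Big(h^2,\,h\sqrt{\tfrac{\log d}{n}}\Big)+\frac Kn\Big\}.$$

Take $\mathcal A$ to be the sources whose coefficients are within $\ell_1$ distance $\sigma h$ of $\beta$, and $b$ to be their weighted average. The first term is then the estimation error of the pooled informative sample. Not knowing $\mathcal A$ costs at most order $K/n$, however the other sources are placed.

## 5. Conclusion and Future Work

In Gaussian linear regression, distribution-free coverage, optimal use of the sources and the complete absence of negative transfer can be achieved together. With a known noise level, this is impossible for rules that discard distant sources.

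The length guarantees use Gaussian covariates and noise, and we have not computed $n_0$ or $\eta$. The set $\widehat C$ need not be an interval. Each trial value requires $J$ least-squares fits, so Corollary 8 is not an efficient algorithm. It remains open whether (4) and (5) can hold together for general designs and unknown noise laws.

## Appendix A. Technical proofs

Except in Lemma 9 and the proof of Theorem 2, we divide $Y$ and the candidates by $\sigma$, so that $\sigma=1$. We take $\eta\le\delta^2/2000$. Constants $c,C$ may depend on $\delta$ and on fixed exponents, but not on $\eta$. Limits are as $n\to\infty$, uniformly under Assumptions 1–3. Only finitely many moments are used, and $n$ is large enough for them to exist. We write $\varphi$ for the standard normal density and use the following notation.

- **The frame.** Let $U=W^{1/2}(\widehat\beta-\beta)$, $\rho^2=|U|^2+T$ and $t_0=T/\rho^2$. The variables $U\sim\mathcal N(0,I_d)$, $T\sim\chi^2_\nu$ and $W$ are independent. The matrix $O=[XW^{-1/2},\,r/\sqrt T]$ has orthonormal columns. Its rows $o_i$ satisfy $\ell_i=1-|o_i|^2$.

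- **Shrinkage.** Let $y_j=W^{1/2}(\widehat\beta-\widehat\beta_j)$, $\psi_j=\psi(D_j)$ and $g_j=\psi_jy_j$. Put $g=\sum_jw_jg_j$ and $\Gamma=\sum_jw_j\psi_j$.

- **Distances.** Let $\Pi_j$ project onto the direction space of $W^{1/2}\mathcal M_j$. Put $\Delta_j=(I-\Pi_j)W^{1/2}(\beta-b)$ for any $b\in\mathcal M_j$. Then
$$y_j=(I-\Pi_j)U+\Delta_j,\qquad \mathbb E|\Delta_j|^2\le2m\,\mathrm{cKL}_j.$$
Let $\lambda=p/(p+\min_j|\Delta_j|^2)$.

- **Deviations.** Let $\zeta_j$ be the norm of the projection of $U$ onto the span of $\Delta_j$ and the range of $\Pi_j$. Put $\zeta=\max_j\zeta_j$ and $Z=\max_j(\zeta_j^2-4c_j)_+$. The chi-square moment generating function gives $\mathbb E(e^{Z/4}\mid W)\le1+\sqrt2$. Also $\zeta^2\le4\eta m+Z$.

- **A weight.** Let $N=1+m/T+(T-\nu)^2/m+(|U|^2-d)^2/d+Z$. Each fixed moment of $N$ given $W$ is bounded.

- **Angles.** In $\mathbb R^{d+1}$, let
$$e=(0,1),\qquad v_0=(U,\sqrt T)/\rho,\qquad v=(g,\sqrt T)/\sqrt{T+|g|^2}.$$
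Let $\theta_0$ and $\theta_1$ be the angles from $v_0$ to $e$ and to $v$, and let $\bar\theta=\max(\theta_0,\theta_1)$. With $\xi_1=g^\top U/T$ and $\xi_2=|g|^2/T$,
$$\cos\theta_0=\sqrt{t_0},\qquad\cos\theta_1=\cos\theta_0\,\frac{1+\xi_1}{\sqrt{1+\xi_2}},\qquad\sin^2\theta_1\le\frac{|U-g|^2}{\rho^2}.\tag{A.1}$$
The last inequality bounds the distance from $v_0$ to the line spanned by $v$.

### A.1 Some lemmas

For a method $C$, let $a_i(X,r,\widehat\beta)$ be the probability that it accepts $Y_i$, given $X_i$ and the other $n$ observations in random order.

**Lemma 9** *If $C$ is valid, then $\sum_ia_i\ge m-k$. Under Assumption 1, with $r^\circ=r/\sigma$,*

$$L(C)=\frac1m\,\mathbb E\sum_is_i\int a_i(X,\sigma r^\circ,\beta+\sigma W^{-1/2}u)\,p_i(u)\,du,\qquad s_i=\sqrt{\frac{2\pi}{1-h_i}}\exp\frac{(r_i^\circ)^2}{2(1-h_i)},$$

*where $p_i$ is a probability density depending only on $(X,r^\circ)$.*

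In the remaining lemmas we condition on $W$. Let $I_0$ indicate that observation $m$ is accepted under the scores $S_i(Oe)$. Put $A=\rho O_{m,d+1}$ and $B=\rho O_{m,1}$, and define

$$H(\theta)=\mathbb E\big[I_0/\varphi(A\cos\theta+B\sin\theta)\mid U,T\big].$$

**Lemma 10** *The function $H$ is smooth, even and $\pi$-periodic, and depends on $(U,T)$ only through $(|U|,T)$. Given $W$, the expected lengths of $\widehat C_0$ and $\widehat C$ are $\mathbb EH(\theta_0)$ and $\mathbb EH(\theta_1)$.*

**Lemma 11** *Let $N_0=(\hat s^2+\hat s^{-2})(1+|U|^2/p)$, so that $N_0\le CN^2$. Divergences are taken in $U$ at fixed $T$.*

*(a) $|g|^2\le\hat s^2p\Gamma$, $\ 0\le\operatorname{div}g\le d\Gamma$, and $2\operatorname{div}g-|g|^2/\hat s^2\ge p\Gamma/2$.*

*(b) $c\lambda/N_0\le\Gamma\le C\lambda N_0$.*

*(c) $\big|g^\top U-\Gamma|U|^2\big|\le\zeta\big(\hat s\sqrt{p\Gamma}+\Gamma|U|\big)$, and $0\le\mathbb E(g^\top U\mid|U|,T)\le Cp\lambda N_0^2$.*

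*(d) $|U-g|^2\le CN^2(1+|\Delta_i|^2+c_i)$ for every candidate $i$.*

Fix a smooth even function $f$ on $[-1,1]$ with $f(x)=1/x$ for $x\ge\delta/7$. Put

$$R(\theta)=H(\theta)-2zf(\cos\theta),\qquad\mathcal E=\sup_{|\theta|\le\bar\theta}\{|R(\theta)|+|R''(\theta)|\}.$$

**Lemma 12** *For each fixed $q$, $\mathbb E(N^q\mathcal E)\to0$.*

**Lemma 13** *$\mathbb EH(0)\le2z+C/m$.*

### A.2 Proofs of lemmas

**Proof of Lemma 9.** Apply validity to a uniformly random permutation of a fixed dataset to get the first claim.

Integration over $y$ equals expectation over $Y_m$ with weight $\sigma/\varphi(\varepsilon_m)$. By symmetry,

$$L(C)=m^{-1}\,\mathbb E\sum_ia_i/\varphi(\varepsilon_i).\tag{A.2}$$

Here $\varepsilon_i=r_i^\circ+X_i^\top W^{-1/2}U$, where $U=W^{1/2}(\widehat\beta-\beta)/\sigma$ is standard normal and independent of $(X,r^\circ)$. Completing the square shows that the density of $U$ divided by $\varphi(\varepsilon_i)$ is $s_i$ times a Gaussian density. ∎

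**Proof of Lemma 10.** Multiplying $(X,\varepsilon)$ on the left by an orthogonal matrix preserves its law, fixes $(W,U,T)$, and multiplies $O$ by that matrix. So $O$ is uniform among matrices with orthonormal columns, and is independent of $(W,U,T)$.

We have $\varepsilon=\rho Ov_0$. The set $\widehat C$ uses $\kappa=Ov$, and $v$ is a function of $(W,U,T)$. Given these variables, choose an orthogonal $Q$ with

$$Qe=v,\qquad Q(e\cos\theta_1+e_1\sin\theta_1)=v_0,$$

where $e_1$ is the first basis vector. The matrix $OQ$ has the same law and the same row norms as $O$. Hence (A.2) gives $\mathbb EH(\theta_1)$. The case $v=e$ gives the formula for $\widehat C_0$.

Smoothness follows from $A^2+B^2\le\rho^2$. Changing the sign of the first column of $O$ gives evenness, and the evenness of $\varphi$ gives periodicity. ∎

**Proof of Lemma 11.** (a) We have $|g_j|^2\le\hat s^2p\psi_j$ and $(p-\dim\mathcal M_j)\psi_j\le\operatorname{div}g_j\le d\psi_j$. Also $\nabla w_j=-w_j(g_j-g)/(2\hat s^2)$. Therefore

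$$2\operatorname{div}g-|g|^2/\hat s^2=\sum_jw_j\big(2\operatorname{div}g_j-|g_j|^2/\hat s^2\big).$$

The claims follow from $\dim\mathcal M_j\le p/4$ and $|g|^2\le\sum_jw_j|g_j|^2$.

(b) Since $\sum_je^{-c_j}\le1$, the entropy of $w$ is at most $\sum_jw_jc_j$. Taking logarithms in (3) then gives, for every $i$,

$$\sum_jw_j\{\Psi(D_j)+16c_j\}\le\Psi(D_i)+20c_i.\tag{A.3}$$

Now $p\log(1/\psi)\le\Psi\le p+p\log(1/\psi)$ and $c_i\le3p/\delta$. Jensen's inequality and (A.3) yield

$$e^{-1-60/\delta}\max_i\psi_i\le\Gamma\le\max_i\psi_i.$$

To finish, note that $\psi(D)$ is within a factor two of $p/(p+D)$, and that $|y_i-\Delta_i|\le|U|$.

(c) The vector $y_j-U$ lies in the subspace defining $\zeta_j$, so

$$|(y_j-U)^\top U|\le\zeta_j|y_j-U|\le\zeta(|y_j|+|U|).\tag{A.4}$$

Multiply by $w_j\psi_j$, sum over $j$, and use $\psi_j|y_j|\le\hat s\sqrt{p\psi_j}$. This proves the first claim.

By the divergence theorem, $\mathbb E(g^\top U\mid|U|,T)$ is $|U|^2/d$ times the mean of $\operatorname{div}g$ over the ball of radius $|U|$. Parts (a) and (b) give the second claim.

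(d) Put $u=|U|^2/\hat s^2$. If $\hat s^2\notin[1/2,2]$, then $p\le CN$. If $\hat s^2\in[1/2,2]$, then $(u-p)^2\le CpN$, so $u>2p$ again implies $p\le CN$. In these cases,

$$|U-g|^2\le2|U|^2+2\hat s^2p\le CN^2.$$

Now assume $\hat s^2\in[1/2,2]$ and $u\le2p$. Put $x_j=D_j-u+2\zeta_j^2/\hat s^2$. By (A.4), $x_j\ge|y_j-U|^2/(2\hat s^2)$. Also

$$|y_j-g_j|^2\le\hat s^2(D_j-p)_+^2/p\le\hat s^2(x_j+|u-p|)^2/p.$$

Together with $|U-g_j|^2\le Cp$, these give $|U-g_j|^2\le C\{\min(x_j,p)+N\}$.

The function $\Psi$ is 1-Lipschitz and has slope at least $1/3$ on $[0,3p]$. Hence

$$\tfrac13\min(x_j,p)\le\Psi(u+x_j)-\Psi(u)\le\Psi(D_j)-\Psi(u)+16c_j+4Z.$$

Average with the weights $w_j$ and apply (A.3). The claim follows from convexity and

$$\Psi(D_i)-\Psi(u)\le(D_i-u)_+\le4|\Delta_i|^2+2\zeta_i^2\le4|\Delta_i|^2+8c_i+2Z.\qquad∎$$

**Proof of Lemma 12.** Throughout this proof, $\kappa=Oe$ and $S_i=S_i(\kappa)$.

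*Step 1: independent coordinates.* Put $V=\rho^2-A^2-B^2$. The pair $(A,B)/\rho$ consists of two coordinates of a uniform unit vector in $\mathbb R^m$. So $A,B\sim\mathcal N(0,1)$, $V\sim\chi^2_{m-2}$ and $v_0$ are independent. Let $\mathcal F$ be the $\sigma$-field they generate.

Let $N'$ be $N$ evaluated at $(U\sqrt V/\rho,\ t_0V)$ in place of $(U,T)$. It is a function of $(V,v_0)$. This substitution decreases each of $T$, $|U|^2$ and $\zeta_j^2$ by at most $A^2+B^2$, and $m/(t_0V)$ has bounded moments. Hence $N'$ has bounded moments, and

$$N\le CN'(1+|A|+|B|)^4,\qquad V/m+m/V+1/t_0\le CN'^2.\tag{A.5}$$

Given $o_m$, the first $n$ rows of $O$ are distributed as $O'(I-o_mo_m^\top)^{1/2}$, where $O'$ is an independent uniform $n\times(d+1)$ frame. Thus

$$\ell_j\ge\ell_j':=1-|o_j'|^2\sim\mathrm{Beta}\big(\tfrac{\nu-2}2,\tfrac{d+1}2\big).$$

Also $\kappa_j^2$ is stochastically smaller than $\mathrm{Beta}(\frac12,\frac{n-1}2)$. So $(1+m\kappa_1^2)/\ell_1$ has bounded moments given $\mathcal F$.

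*Step 2: decay in $A$.* If $I_0=1$, at least $k$ indices $j\le n$ have $S_j\ge S_m$. By Markov's inequality,

$$\Pr(I_0=1\mid\mathcal F)\le\delta^{-1}\Pr(S_1\ge S_m\mid\mathcal F).$$

Let $x=\sqrt{1+A^2/V}$. Since $\ell_m\le V/\rho^2$, we have $1+\kappa_m^2/\ell_m\ge x^2$. Suppose that $S_1\ge S_m$ and $\kappa_1^2/\ell_1\le x-1$.

- In Setting K, (2) gives $T(x^{-1}-x^{-2})\le\log(1/\ell_1)$. Since $T\ge t_0Vx^2$, we get $V(x-1)\le1/(t_0\ell_1)$.
- In Setting U, (2) gives $\nu\log x\le\log(1/\ell_1)$. Hence $x-1\le1/(\nu\ell_1)$.

Including the case $\kappa_1^2/\ell_1>x-1$, the event $S_1\ge S_m$ implies

$$V(x-1)\le(V\kappa_1^2+1/t_0+V/\nu)/\ell_1.$$

For $|A|\ge1$, the left side equals $A^2/(1+x)\ge|A|/(2+V^{-1/2})$. Step 1 and Markov's inequality give, for every fixed $s$,

$$\Pr(I_0=1\mid\mathcal F)\le CN'^{C}(1+|A|)^{-s}.\tag{A.6}$$

*Step 3: decay in $B$ in Setting U.* Let $t=\log\{1+B^2/(A^2+V)\}$. Since $\ell_m+\kappa_m^2\le(A^2+V)/\rho^2$, we have $S_m\ge t$. Fewer than $k/2$ indices have $\kappa_j^2>2/k$. So if $I_0=1$, at least $k/2$ indices $j\le n$ satisfy

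$$\nu\log\{1+2/(k\ell_j)\}+\log(1/\ell_j)\ge t.$$

For each of them, one of the two terms is at least $t/2$. In either case,

$$\ell_j'\le\ell_*:=4(\delta t)^{-1}e^{-t/(4\nu)}.$$

Counting subsets of a fixed size $s$ gives $\Pr(I_0=1\mid\mathcal F)\le C\Pr(\ell'_1,\dots,\ell'_s\le\ell_*)$, with $\ell_*$ held fixed.

Let $M$ be the leading $s\times s$ minor of $I-O'O'^\top$. By Hadamard's inequality, $M\le\ell_1'\cdots\ell_s'$. It has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{\nu-1-i}2,\frac{d+1}2)$ variables, $i=1,\dots,s$. Since $\nu\ge\delta m$, the formula for beta moments gives $\mathbb EM^{-\nu/4}\le C^{s\nu/4}$. Thus

$$\Pr(M\le\ell_*^s)\le(C\ell_*)^{s\nu/4}\le e^{-st/16}$$

once $t$ exceeds a constant. Renaming $s$, we obtain for every fixed $s$

$$\Pr(I_0=1\mid\mathcal F)\le C\Big(\frac{1+A^2+V}{1+B^2}\Big)^{s}.\tag{A.7}$$

*Step 4: a kernel representation.* Let $\Lambda(a,b)$ be the density of $(A,B)$ given $\rho$, divided by $\varphi(a)\varphi(b)$. Put

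$$F(a,b)=\Lambda(a,b)\Pr(I_0=1\mid A=a,B=b,U,T).$$

Rotation invariance of $\varphi(a)\varphi(b)$ gives

$$H(\theta)=\iint F(a,b)\,\varphi(b\cos\theta-a\sin\theta)\,da\,db.\tag{A.8}$$

Replacing $F$ by $F_*=\mathbf 1\{|a|\le z\}$ turns this integral into $2z/|\cos\theta|$. By Bayes' formula, for any nonnegative function $G$ of $(U,T)$,

$$\mathbb E\{GF(a,b)\}=\mathbb E(GI_0\mid A=a,B=b).\tag{A.9}$$

For each $i$, $S_i=m\kappa_i^2-\log(\nu/m)+o_P(1)$. By exchangeability and the uniform law of $\kappa$, the empirical law of $S_i+\log(\nu/m)$ converges to $\chi_1^2$ in probability. Therefore

$$\mathbb E\big|I_0-\mathbf 1\{|A|\le z\}\big|\to0.$$

The density of $(A,B)$ given $\rho$ is $\frac{m-2}{2\pi\rho^2}\{1-(a^2+b^2)/\rho^2\}_+^{(m-4)/2}$. So $\Lambda(a,b)\to1$ in probability. Since $\mathbb E\Lambda=1$, it also converges in $L^1$. With (A.9), these facts show that $\mathbb E|F-F_*|\to0$ in $L^1$ on compact sets of $(a,b)$.

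By (A.5), (A.6) and (A.9), for all fixed $q$ and $s$,

$$\mathbb E\{N^q(F+F_*)\}\le C(1+|a|)^{-s}(1+|b|)^{4q}.\tag{A.10}$$

The Cauchy–Schwarz inequality now extends the local convergence to $\mathbb E(N^q|F-F_*|)$.

*Step 5: the event $\cos\bar\theta\ge\delta/7$.* On this event, for $|\theta|\le\bar\theta$,

$$|b|\le(7/\delta)(|a|+|b\cos\theta-a\sin\theta|).$$

Hence, for every fixed $s$, the kernel in (A.8) and its second $\theta$-derivative are bounded by $C(1+|a|)^C(1+|b|)^{-s}$. By (A.10), the part of the integral outside a large compact set is uniformly small. Step 4 handles the compact set. So this event contributes $o(1)$ to $\mathbb E(N^q\mathcal E)$.

*Step 6: the complementary event.* Let

$$\mathcal G=\{t_0\ge\delta/2,\ V\ge m/2,\ \zeta/\rho\le\delta/8\}.$$

This event is determined by $(V,v_0)$. Chi-square tail bounds and $\zeta^2\le4\eta m+Z$ give $\Pr(\mathcal G^c)\le Ce^{-cm}$.

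On $\mathcal G$ we have $\xi_2\le\hat s^2p/T\le4/\delta$. Lemma 11(c) and $\zeta\le|U|$ give $\xi_1\ge-\zeta\hat s\sqrt p/T\ge-1/2$. By (A.1), $\cos\bar\theta\ge\delta/7$ on $\mathcal G$. It therefore suffices to bound the remaining contribution by

$$Cm^C\,\mathbb E(N'^C\mathbf 1_{\mathcal G^c}),\tag{A.11}$$

which tends to zero.

The term $2zf(\cos\theta)$ and its derivatives are bounded, so only $H$ needs attention. In Setting U, the kernel and its second derivative are at most $C(1+|a|+|b|)^4$. Use (A.5), (A.9) and the geometric mean of (A.6) and (A.7), taking the exponent in (A.6) much larger than that in (A.7). This gives (A.11).

In Setting K, if $\rho\ge2\sqrt m/t_0$, then $|\xi_1|\le1/2$ and $\xi_2\le1/4$, so $\cos\bar\theta\ge\sqrt{t_0}/3$. Otherwise $|b|\le2\sqrt m/t_0$ on the support of $F$. In both cases, on that support and for $|\theta|\le\bar\theta$,

$$|b|\le(3\sqrt m/t_0)(1+|a|+|b\cos\theta-a\sin\theta|).$$

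So the kernel bound of Step 5 holds with an extra factor $(m/t_0)^C$. Now (A.5), (A.6) and (A.9) give (A.11). ∎

**Proof of Lemma 13.** Let $P(a)=\Pr(I_0=1\mid A=a)$. Then $\mathbb EH(0)=\int P$. The scores are almost surely distinct, so $\int P\varphi=1-\alpha$. Hence

$$\mathbb EH(0)-2z=\int\big(P(a)-\mathbf 1\{|a|\le z\}\big)\Big(1-\frac{\varphi(a)}{\varphi(z)}\Big)da.\tag{A.12}$$

The second factor is at most $Cu$ in absolute value, where $u=\min(1,|a^2-z^2|)$.

With $\kappa=Oe$, the variables $A_i=\rho\kappa_i$ are i.i.d. standard normal, and $A_m=A$. Given all of them, $\ell_i/(1-\kappa_i^2)\sim\mathrm{Beta}(\frac{\nu-1}2,\frac d2)$ and $t_0\sim\mathrm{Beta}(\frac\nu2,\frac d2)$. Both are within $C/\sqrt m$ of $\nu/m$ in each fixed $L^q$, and both have bounded inverse moments.

Substitute these facts in (2), using $T\kappa_i^2=t_0A_i^2$, $\ \kappa_i^2/(1-\kappa_i^2)=A_i^2/\sum_{l\ne i}A_l^2$, and $|\log(1+x)-x|\le x^2$ for $x\ge0$. This gives

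$$S_i+\log(\nu/m)=A_i^2+E_i,\qquad\mathbb E(E_i^4\mid A_i,A_m)\le Cm^{-2}(1+A_i^{16}+A_m^{16}).$$

We claim that

$$\big|P(a)-\mathbf 1\{|a|\le z\}\big|\le C(1+a^{16})\,m^{-2}u^{-4}.\tag{A.13}$$

We may assume $u\ge m^{-1/2}$. Let $|a|>z$ and $x_0=z^2+u/4$. The number of $j\le n$ with $A_j^2>x_0$ is binomial, with mean at most $k-2cum$. Acceptance therefore requires one of three events:

1. $|E_m|\ge u/2$.
2. This binomial variable exceeds its mean by at least $cum$.
3. At least $cum$ indices $j\le n$ have $|E_j|\ge u/4+|A_j^2-x_0|$.

Fourth moments bound the first two probabilities as in (A.13). The $\chi_1^2$ density is bounded near $x_0$, so each index satisfies the condition in the third event with probability at most $C(1+a^{16})m^{-2}u^{-3}$. Markov's inequality then bounds the third probability. The case $|a|<z$ is the same, with $x_0=z^2-u/4$ and the lower binomial tail.

By (A.13), the range $|a|\le z+1$ contributes at most

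$$C\int_0^1u\min(1,m^{-2}u^{-4})\,du+Cm^{-2}\le C/m$$

to (A.12). For $|a|>z+1$, the geometric mean of (A.13) and of (A.6) with $s=20$ gives $P(a)\le C/(ma^2)$. ∎

### A.3 Proofs of theorems

**Proof of Theorem 2.** Let $\bar s_i=\sqrt{2\pi}\exp\{S_i(r/\sqrt T)/2\}$. In Setting K, $\bar s_i=s_i$. In Setting U, the $\chi^2_\nu$ moment generating function gives $\bar s_i=\mathbb E(s_i\mid X,r^\circ/|r^\circ|)$. By Lemma 9, $mL_0$ is the expected sum of the $m-k$ smallest $\bar s_i$. This does not involve $(\beta,\sigma,\Sigma)$.

Let $C$ be valid, with supremum length $L^*$. Let $a_i^t(X,r)$ be the mean of $a_i(X,r,b)$ over $|b|\le t$. A fixed shift of $b$ changes this mean by $o(1)$ as $t\to\infty$. Average Lemma 9 over $|\beta|\le t$. By dominated convergence, for each $M<\infty$ and each permitted $\sigma$,

$$\limsup_{t\to\infty}\ m^{-1}\mathbb E\sum_i(s_i\wedge M)\,a_i^t(X,\sigma r^\circ)\le L^*.$$

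In Setting K, use $\sum_ia_i^t\ge m-k$ and let $M\to\infty$ to get $L_0\le L^*$.

In Setting U, first average also over $\log\sigma\in[-t',t']$. Replacing $r^\circ$ by $r^\circ/|r^\circ|$ changes the averaged $a_i^t$ by at most $|\log|r^\circ||/t'$, uniformly in $t$. Up to an error that vanishes as $t'\to\infty$, we may therefore replace $s_i\wedge M$ by its conditional expectation given $(X,r^\circ/|r^\circ|)$. The same argument concludes the proof. ∎

**Proof of Theorem 3.** Let $a_i^0$ be the acceptance functions of $\widehat C_0$. The function $(a_i^0-a_i)_+$ is at most $a_i^0$, and vanishes unless the estimate lies in $\mathcal B$. By translation equivariance, its contribution to the length, integrated over $\beta$, is at most $\operatorname{vol}(\mathcal B)L_0<\infty$.

We may therefore integrate the formula of Lemma 9 over $\beta$, treating the positive and negative parts of $a_i-a_i^0$ separately:

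$$\int\{L(C)-L_0\}\,d\beta=\frac1m\,\mathbb E\int\sum_is_i\,(a_i-a_i^0)(X,r,b)\,db.$$

The $s_i$ are positive and almost surely distinct. So $a^0$ is the unique minimizer of $\sum_is_ia_i$ over $a\in[0,1]^m$ with $\sum_ia_i\ge m-k$. The integrand is thus nonnegative, and vanishes only when $a=a^0$. ∎

**Proof of Theorem 4.** The estimator $\widetilde\beta$ is symmetric in the augmented sample, so $\widehat C$ is valid. For the other claims, condition on $W$. We first prove

$$\mathbb E\{H(\theta_1)-H(\theta_0)\}\le-c\,p\lambda/m.\tag{A.14}$$

*Step 1: the remainder is negligible relative to the gain.* Regard $R$ as a function on the unit sphere, through the angle to $v_0$. Its Hessian has eigenvalues $R''(\theta)$ and $R'(\theta)\cot\theta$.

Both are at most $\mathcal E$ in absolute value along the arc from $e$ to $v$. Indeed, if $\bar\theta<\pi/2$, the arc stays within angle $\bar\theta$ of $v_0$, and we use $R'(0)=0$ and $\theta\cot\theta\le1$. If $\bar\theta\ge\pi/2$, the supremum defining $\mathcal E$ covers a full period, and $R(\pi-\theta)=R(\theta)$.

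The arc has length $\arctan\sqrt{\xi_2}=\sqrt{\xi_2}+O(\xi_2)$. At its start, the angle to $v_0$ has derivative $-g^\top U/(|g||U|)$. Since $\cot\theta_0=\sqrt T/|U|$, Taylor's theorem gives

$$R(\theta_1)-R(\theta_0)=-R'(\theta_0)\cot\theta_0\;\xi_1+O(\mathcal E\xi_2).$$

The coefficient of $\xi_1$ depends only on $(|U|,T)$ and is bounded by $\mathcal E$. So, under the expectation, we may replace $\xi_1$ by its conditional mean given $(|U|,T)$. Lemmas 11(a)–(c) and 12 yield

$$\big|\mathbb E\{R(\theta_1)-R(\theta_0)\}\big|\le C\,\mathbb E(N^C\mathcal E)\,p\lambda/m=o(p\lambda/m).$$

It remains to prove (A.14) with $f(\cos\theta)$ in place of $H(\theta)$. We split according to a small constant $\eta_1$.

*Step 2: the case $p\lambda/m\le\eta_1$.* By (A.1) and the smoothness of $f$,

$$f(\cos\theta_1)-f(\cos\theta_0)=f'(\cos\theta_0)\cos\theta_0\,(\xi_1-\xi_2/2)+O(\xi_1^2+\xi_2^2).$$

The variable $-f'(\cos\theta_0)\cos\theta_0\,m/T$ depends only on $(|U|,T)$. It differs from $(m/\nu)^{3/2}$ by $o(1)$ in $L^2$. Conditioning as in Step 1, the first term has mean

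$$-\frac{(m/\nu)^{3/2}}{2m}\,\mathbb E(2g^\top U-|g|^2)+o(p\lambda/m).$$

Stein's identity $\mathbb E\,g^\top U=\mathbb E\operatorname{div}g$ and Lemma 11(a),(b) give, for large $n$,

$$\mathbb E(2g^\top U-|g|^2)\ge\mathbb E\big\{(\tfrac12-|\hat s^2-1|)\,p\Gamma\big\}\ge c\,p\lambda.$$

By Lemma 11(a)–(c), $|\xi_1|+\xi_2\le CN^C(p\lambda+\zeta\sqrt{p\lambda})/m$. Hence

$$\mathbb E(\xi_1^2+\xi_2^2)\le C(\eta_1+\eta+1/m)\,p\lambda/m.$$

Choose $\eta_1$ small in terms of $\delta$, and require $\eta\le\eta_1$. This proves (A.14) in the present case.

*Step 3: the case $p\lambda/m>\eta_1$.* Now $p\ge\eta_1m$. So $|U|^2/p\to1$, $\hat s\to1$ and $T/\nu\to1$ in probability. With probability tending to one, we also have $t_0\ge\delta/2$, $\ \zeta^2\le5\eta m$, and, by Lemma 11(b), $p\Gamma\ge c\eta_1m$.

Fix $\eta$ small enough in terms of $\eta_1$ and $\delta$. Then Lemma 11(a),(c) gives, with probability tending to one,

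$$g^\top U\ge0.8\,p\Gamma,\qquad|g|^2\le1.1\,p\Gamma.$$

Put $x=p\Gamma/T\ge c\eta_1$. By (A.1),

$$\frac{\cos^2\theta_1}{\cos^2\theta_0}\ge\frac{1+1.6x}{1+1.1x},$$

and both cosines exceed $\delta/7$. So $f(\cos\theta_1)-f(\cos\theta_0)$ is below a negative constant with probability tending to one. Since $f$ is bounded and $p\lambda/m\le1$, (A.14) follows.

*Step 4: conclusion.* Average (A.14) over $W$. Jensen's inequality gives

$$\mathbb E\lambda\ge\frac{p}{p+2m\min_j\mathrm{cKL}_j}.$$

With Lemma 10, this proves (4).

Next, $H$ is even and $\pi$-periodic, with $|H''|\le C+\mathcal E$ on $[0,\bar\theta]$. Hence, for $l=0,1$,

$$H(\theta_l)\le H(0)+C(1+\mathcal E)\sin^2\theta_l.$$

Since $\sin^2\theta_0=|U|^2/\rho^2\le CN^2d/m$, Lemmas 12 and 13 give $L_0\le2z+Cd/m$. For $l=1$, (A.1) and Lemma 11(d) give in the same way

$$\mathbb E\{H(\theta_1)\mid W\}\le2z+C(1+|\Delta_j|^2+c_j)/m$$

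for every $j$. Averaging over $W$ and using (4) proves (5). ∎

**Proof of Corollary 6.** By Lemmas 10 and 12, the two lengths equal $2z\,\mathbb Ef(\cos\theta_l)+o(1)$ for $l=0,1$. In probability,

$$T/m\to1-\gamma,\quad|U|^2/m\to\gamma,\quad|\Delta_1|^2/m\to\tau^2,\quad\Delta_1^\top U/m\to0.$$

So $\psi_1\to\gamma/(\gamma+\tau^2)$, and both $g^\top U/m$ and $|g|^2/m$ tend to $\gamma^2/(\gamma+\tau^2)$. Substitute these limits in (A.1). ∎

**Proof of Theorem 7.** Given the $n$ observations and any randomization, define

$$\mathcal R(b)=\mathbb E_x\int\big(\mathbf 1\{y\in C(x)\}-\mathbf 1\{|y-x^\top b|\le z\}\big)\Big(1-\frac{\varphi(y-x^\top b)}{\varphi(z)}\Big)dy,$$

where $x\sim\mathcal N(0,\Sigma)$. The integrand is nonnegative, and validity gives $\mathbb E_\beta\mathcal R(\beta)\le L(C)-2z$.

Given $b,b'$ and $x$, put $u=\min\{z,|x^\top(b-b')|\}$. There is an interval of length $u/3$ that lies inside one oracle interval and outside the other, at distance at least $u/3$ from their endpoints. At each of its points, one of the two integrands is at least $cu$. Since $x$ is Gaussian,

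$$\mathcal R(b)+\mathcal R(b')\ge c\min(1,\|b-b'\|_\Sigma^2).\tag{A.15}$$

Let $2\le J'\le e^{d'}$ and $\varrho^2\le(\log J')/(20n)$. By a volume argument, a $\|\cdot\|_\Sigma$-ball of radius $\varrho$ in a $d'$-dimensional affine subspace contains $J'$ points at mutual distance at least $\varrho/e$. The corresponding laws of the sample have pairwise KL divergence at most $(\log J')/10$.

Select the point that minimizes $\mathcal R$. By Fano's inequality, or Pinsker's inequality when $J'=2$, this selection is wrong with probability at least $c$ under one of the points. By (A.15), $L(C)-2z\ge c\varrho^2$ there.

Apply this with $d'=d$ and $J'=\min(J,\lfloor e^d\rfloor)$, and let the candidates pass through these points. Apply it again inside one candidate, with $d'=s$ and $J'=\lfloor e^s\rfloor$, if $s\ge1$. Apply it a third time around a point of one candidate, with $d'=d$, $J'=\lfloor e^d\rfloor$ and $\varrho^2\le2t$. The three bounds are of order

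$$\min(\log J,d)/n,\qquad s/n,\qquad\min(t,d/n).$$

Their maximum gives the claim. ∎

**Proof of Corollary 8.** The weights sum to at most one, and the candidate indexed by $(\mathcal A,\mathcal S)$ has complexity at most $K+1+3|\mathcal S|\log d$. An omitted candidate has complexity at least a constant times $d$. Since $L(\widehat C)\le L_0\le2z+Cd/n$, inequality (5) holds for omitted candidates too, with a larger constant depending only on $\delta$.

If $h^2\le(\log d)/n$, take $\mathcal S=\emptyset$ and use $\|\beta-b\|_\Sigma\le h$.

Otherwise, let $s=\lceil h\sqrt{n/\log d}\rceil$. We use Maurey's sampling argument. The vector $\beta-b$ is the mean of a random vector supported on $0$ and the signed coordinate vectors of length $h$. Averaging $s$ independent copies shows that some vector with at most $s$ nonzero coordinates lies within squared $\|\cdot\|_\Sigma$-distance $h^2/s$ of $\beta-b$. Take $\mathcal S$ to be its support and apply (5). ∎

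## References

A. J. Baranchik. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *The Annals of Statistics*, 1(2):312–321, 1973.

M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban, and Y. Romano. General synthetic-powered inference. In *International Conference on Machine Learning*, 2026.

E. Burnaev and V. Vovk. Efficiency of conformalized ridge regression. In *Conference on Learning Theory*, 2014.

A. Chen, A. B. Owen, and M. Shi. Data enriched linear regression. *Electronic Journal of Statistics*, 9(1):1078–1112, 2015.

A. Fisch, T. Schuster, T. Jaakkola, and R. Barzilay. Few-shot conformal prediction with auxiliary tasks. In *International Conference on Machine Learning*, 2021.

E. I. George. Minimax multiple shrinkage estimation. *The Annals of Statistics*, 14(1):188–205, 1986.

E. J. Green and W. E. Strawderman. A James-Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86(416):1001–1006, 1991.

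P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29(2):901–928, 2023.

W. James and C. Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, volume 1, pages 361–379, 1961.

N. W. Koning and S. van Meer. Optimal conformal prediction, e-values, fuzzy prediction sets and subsequent decisions. arXiv preprint, 2025.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523):1094–1111, 2018.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52(8):3396–3410, 2006.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84(1):149–173, 2022.

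Y. Min, L. Peng, and C. Zou. Enhanced localized conformal prediction with imperfect auxiliary information. arXiv:2606.08551, 2026.

C. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9(6):1135–1151, 1981.

R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

R. Wang and X. Lin. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981, 2026.

C. Zhang, T. Li, J. Xie, L. Kong, and B. Jiang. Transfer conformal predictive inference for regression. *Journal of Machine Learning Research*, 27:1–68, 2026.
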